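# Worst-case coverage of subsampling confidence intervals for marked point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis and Sherman (2001) showed that subsampling consistently estimates the variance of a statistic from a marked point process. They assume a moment bound, and that two translates of a convex set of volume $l^d$ become independent at distance $l$. We determine what these assumptions guarantee for the interval "sample mean $\pm z$ standard errors" when the locations are Poisson and the covariance is integrable. They do not imply asymptotic normality, even if the mixing coefficient is eventually zero and all moments are bounded. They do imply a universal tail bound. As $z\to\infty$, the largest possible upper limit of the non-coverage probability is $\exp(-z^{\gamma+o(1)})$, where $\gamma\in(1,2)$ is $2/d$ times a Cantor-type dimension. On the line, $\gamma=\log4/\log3$. In each dimension a single random field attains the exponent.

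*AMS subject classifications:* primary 62M30; secondary 60G60, 62G15.

*Keywords and phrases:* Cantor set, central limit theorem, confidence intervals, mixing, random fields, subsampling.

## 1 Introduction

Let $\{Z(s),s\in\mathbf R^d\}$ be a real, measurable, strictly stationary random field with mean $\beta$ and covariance function $R$. It is observed at the points of an independent Poisson process $N$ of intensity $\lambda$ that fall in $K_n=nK$. Here $K\subset[0,1]^d$ is compact and convex, with volume $|K|>0$. Write $\bar Z_n$ for the sample mean (zero if there are no points), and put $T_n=|K_n|^{1/2}(\bar Z_n-E\bar Z_n)$.

Politis and Sherman (2001) constructed a subsampling estimator $\hat\theta$ of $\theta=\lim \mathrm{Var}\,T_n$, intended for intervals such as
$$\bar Z_n\pm z\,(\hat\theta/|K_n|)^{1/2}.\tag{1}$$
Their mixing condition involves no rate, and concerns only sets that are no larger than the gap between them. To justify a normal value of $z$ one appeals to a separate central limit theorem, such as those of Karr (1986) or Biscio and Waagepetersen (2019), under other hypotheses.

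It is natural to ask whether those other hypotheses are needed. For a stationary strongly mixing sequence whose partial sums have diverging variance, uniform integrability of the squared standardized sums already gives the central limit theorem (Denker, 1986; Mori and Yoshihara, 1986). The moment assumption of Politis and Sherman provides such integrability. The classical counterexamples do not settle the question either. That of Herrndorf (1983) is strongly mixing and therefore violates the moment assumption. Those of Bradley and Pruss (2009) and Bradley (2010) make any fixed number of observations independent, whereas the condition here concerns whole blocks of growing size.

In the present paper we show that the consistency theorem cannot be upgraded to a central limit theorem, and we identify what holds instead. The smallest $z$ for which (1) always has asymptotic coverage at least $1-\alpha$ is
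$$(\log 1/\alpha)^{1/\gamma+o(1)}\qquad(\alpha\to0),$$
with $1<\gamma<2$. For $d=1$ the power is $\log3/\log4\approx0.79$, against $1/2$ for the normal quantile.

Several ingredients come from earlier work. The upper bound uses Cantor-type blocking, as in Merlevède et al. (2009), and averaging over independent subfamilies, as in Janson (2004). The example borrows from Bradley and Pruss (2009) the device of giving dependent signs to block sums on a sequence of scales. Our signs are built from a signed Lévy-type measure, a random-set analogue of the quasi-infinitely divisible laws studied by Lindner et al. (2018).

Section 2 gives the assumptions and defines $\gamma$. Section 3 states the results and Section 4 discusses their scope. The proofs are in Section 5.

## 2 Dependence and its geometry

### 2.1 Mixing and moment assumptions

Distances are in the sup norm unless they are called Euclidean, and cubes are axis-parallel. Following Politis and Sherman, let
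$$\alpha_Z(k;v)=\sup|P(A\cap A')-P(A)P(A')|.$$
The supremum is over compact convex sets $E$ with $|E|\le v$, translates $E'$ at distance at least $k$ from $E$, and events $A,A'$ determined by $Z$ on $E,E'$ respectively. Fix $\kappa\ge1$. We call $Z$ *admissible* if
$$\alpha_Z(l;\kappa l^d)\to0\quad\text{as }l\to\infty,\tag{2}$$
$$0<R(0)<\infty,\qquad\int|R(s)|\,ds<\infty,\tag{3}$$
$$\sup_nE|T_n|^{4+\delta}<\infty\quad\text{for some }\delta>0.\tag{4}$$
Their mixing condition is (2) with $\kappa=1$. We allow larger $\kappa$ to show that strengthening the constant does not restore normality.

For admissible $Z$ we have $\theta=\int R+R(0)/\lambda>0$; see Lemma 3. The estimator $\hat\theta$ is $|K_{\lfloor c_nn\rfloor}|$ times the empirical variance of the sample means on translates of $K_{\lfloor c_nn\rfloor}$ inside $K_n$, where $c_n\to0$ and $nc_n\to\infty$. By Theorem 2 and Corollary 1 of Politis and Sherman (2001), conditions (2), (4) and $\mathrm{Var}\,T_n\to\theta$ imply $\hat\theta\to\theta$ in $L_2$. We use nothing else about $\hat\theta$.

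### 2.2 Cantor families

A *separating pair with gap $l>0$* consists of a compact convex set $E$ and a translate $E'$ at distance $l$, with $|E|\le\kappa l^d$. Two sets are *separated* if they lie in $E$ and $E'$ respectively, for some such pair. These notions are invariant under translations and dilations.

A finite family of cubes is a *Cantor family* if every subfamily with at least two members can be divided into two nonempty parts whose unions are separated. If separated sets are independent, then the members of a Cantor family are jointly independent.

Let $b(x)$ be the largest size of a Cantor family of closed unit cubes in $[0,x]^d$. Substituting one family into the cubes of another gives $b(xy)\ge b(x)b(y)$. Hence we may define
$$D=\lim_{x\to\infty}\frac{\log b(x)}{\log x}=\sup_{x>1}\frac{\log b(x)}{\log x},\qquad\gamma=\frac{2D}{d}.$$

**Lemma 1:** *We have $\max(d-1,d/2)<D<d$, so that $1<\gamma<2$. If $d=1$, then $D=\log2/\log(2+1/\kappa)$.*

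## 3 Confidence intervals based on subsampling

The asymptotic non-coverage probability of (1) is
$$\pi_Z(z)=\limsup_{n\to\infty}P\big(|K_n|^{1/2}|\bar Z_n-\beta|>z\hat\theta^{1/2}\big).$$

### 3.1 A universal guarantee

**Theorem 1:** *For each $\epsilon>0$ there is $z_0$, depending only on $\epsilon,d,\kappa$ and $K$, such that every admissible field satisfies*
$$\pi_Z(z)\le\exp(-z^{\gamma-\epsilon})\quad\text{for all }z\ge z_0.$$

Only $4+\delta$ moments are assumed, and $z_0$ depends neither on the bound in (4) nor on the speed of convergence in (2).

### 3.2 The guarantee cannot be improved

**Theorem 2:** *For each $d\ge1$ and $\kappa\ge1$ there is a continuous, centred, strictly stationary field $Z$ with the following properties.*

*(a) $Z$ is Gaussian on every unit cube, and $R(s)=\prod_i(1-|s_i|)_+$ for all $s$.*

*(b) $\alpha_Z(l;\kappa l^d)=0$ for all $l\ge2$.*

*(c) For all $K$, $\lambda$ and $p<\infty$, $\sup_nE|T_n|^p<\infty$.*

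*(d) For all $K$, $\lambda$ and $\epsilon>0$, $\pi_Z(z)\ge\exp(-z^{\gamma+\epsilon})$ for all sufficiently large $z$.*

This field is admissible. Since $\gamma<2$, its standardized sample mean is not asymptotically normal, and the normal interval undercovers at all sufficiently high confidence levels. The two theorems together give the following.

**Corollary 1:** *Let $z^*(\alpha)$ be the infimum of those $z$ for which $\pi_Z(z)\le\alpha$ for every admissible $Z$. Then $z^*(\alpha)=(\log1/\alpha)^{1/\gamma+o(1)}$ as $\alpha\to0$.*

To see informally where the exponent comes from, divide the window into $m^d$ subcubes, with $m^{d/2}=z$. If each subcube mean is one standard error too high, the overall mean is $z$ standard errors too high. Under full independence this has probability about $\exp(-cm^d)$. Condition (2) forces only about $m^D=z^\gamma$ of the subcubes to be jointly independent. The main work is to construct a stationary field in which the remaining subcubes cost essentially nothing.

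## 4 Remarks on the scope of the results

The results hold for any consistent estimator of $\theta$, and also when $\theta$ is known. Thus no choice of subsample size repairs the undercoverage, and nothing here contradicts the theorems of Politis and Sherman.

The results concern intervals of the form (1) as $z\to\infty$; we do not quantify the error at a fixed level such as 95%. The lower bound is attained along a subsequence of window sizes, which is enough to rule out an asymptotic coverage guarantee. For $d\ge2$ the upper and lower exponents coincide, but we have no closed formula for their common value. Lemma 1 gives $2-2/d<\gamma<2$.

## 5 Technical proofs

Write $A^{+r}=A+[-r,r]^d$. A *slab* is the region between two parallel hyperplanes, and its width is Euclidean. By John's ellipsoid theorem, a compact convex set containing no Euclidean ball of radius $\varrho$ lies in a slab of width $2d\varrho$. Since $E'$ is a translate of $E$, there is therefore $w=w(d,\kappa)\ge1$ such that
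$$E\cup E'\text{ lies in a slab of width }wl\tag{5}$$
for every separating pair with gap $l$. The letters $c,C$ denote positive constants that may change from line to line.

### 5.1 Geometry

**Proof of Lemma 1:**

*The case $d=1$.* Put $\nu=\log2/\log(2+1/\kappa)>1/2$. Since $b(2+1/\kappa)\ge2$, we have $D\ge\nu$. Conversely, suppose a Cantor family of unit intervals has diameter $x$ and divides into separated parts of diameters $u\ge v$. Then
$$x\ge u+v+u/\kappa\ge(2+1/\kappa)(u+v)/2,$$
so $u^\nu+v^\nu\le x^\nu$ by concavity. By induction the family has at most $x^\nu$ members.

*$D>d-1$ for $d\ge2$.* Define $u_0=1$ and $u_i=2u_{i-1}+u_i^{1-1/d}$. Then $u_i\ge2^i$, and hence $u_i=2^i\prod_{k=1}^i(1-u_k^{-1/d})^{-1}\le C2^i$. Cut the plate $[0,u_i]^{d-1}\times[0,1]$ in two along each of its first $d-1$ directions, leaving gaps $u_i^{1-1/d}$. Every cut produces a separating pair. By recursion the plate contains a Cantor family of $2^{i(d-1)}$ unit cubes.

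Now stack plates. Put $h_0=1$ and $h_{k+1}=2h_k+(u_i^{d-1}h_k)^{1/d}$. Then $2^k$ copies of the family form a Cantor family of height $h_k$. For fixed $k$, $h_k=o(u_i)$ as $i\to\infty$. Taking $k$ and then $i$ large gives $b(u_i)>u_i^{d-1}$. Thus $D>d-1\ge d/2$.

*$D<d$.* Let a cube $Q$ of side $a$ meet at least two members of a Cantor family. These members lie in $E\cup E'$ for a separating pair, and both $E$ and $E'$ meet $Q$. If $l\ge a/(2w)$, then $Q$ contains a point at distance $l/2$ from $E$, hence at least $l/2$ from $E'$. Otherwise, by (5), some vertex of $Q$ is at Euclidean distance at least $a/4$ from $E\cup E'$. So for a fixed integer $q\ge3$, one of the $q^d$ congruent subcubes of $Q$ meets no member.

Subdivide $[0,q^k]^d$ repeatedly, stopping at cubes that have side 1 or meet at most one member. At most $(q^d-1)^i$ cubes of generation $i$ meet a member, and a final cube meets at most $3^d$ members. Hence $b(q^k)\le C(q^d-1)^k$. □

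The construction will need the fact that approximate separation gives the same dimension.

**Lemma 2:** *Fix $r\ge1$ and $\epsilon>0$. Let $Y$ lie in a cube of side $q\ge1$ and have at most one point in each cube of some half-open unit grid. Suppose every subset of $Y$ with at least two points can be divided into nonempty parts lying in $E^{+r}$ and $E'^{+r}$, for some separating pair. Then $\#Y\le Cq^{D+\epsilon}$, where $C=C(d,\kappa,r,\epsilon)$.*

**Proof:** Let $\mu(V)$ be the supremum of $\sum(\text{side})^D$ over Cantor families of cubes of arbitrary sizes in $V$. It is monotone, translation invariant, homogeneous of degree $D$, and superadditive over separated subsets.

Also $\mu([0,1]^d)=1$. Otherwise some family in the unit cube has sides $r_i<1$ with $\sum r_i^{D'}=1$ and $D'>D$. Substitute it into its own cubes until all sides lie in $(t\min_i r_i,\,t]$. This gives at least $t^{-D'}$ cubes, which contradicts the definition of $D$ as $t\to0$.

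Put $\Psi(V)=\mu(V)|V|^{\epsilon/d}$ and $V=(\mathrm{conv}\,Y)^{+1}$, so that $1\le\Psi(V)\le(q+2)^{D+\epsilon}$. We prove $\#Y\le C\Psi(V)$ by induction on $\#Y$. Let $\Delta$ be the Euclidean diameter of $V$. Bounded $\Delta$ is covered by the choice of $C$. For large $\Delta$ it suffices to divide $Y$ into nonempty parts whose corresponding bodies $V_1,V_2\subset V$ satisfy
$$\Psi(V_1)+\Psi(V_2)\le\Psi(V).\tag{6}$$
Choose $\tau\in(0,1)$ with $(1-\tau)^{-D}(1-3^{-d})^{\epsilon/d}\le1$, and put $\zeta=d^{-1}(\tau/(2\sqrt d))^d$.

*Case $|V|\le\zeta\Delta^d$.* Let $p_1,p_2$ be the ends of a diameter, and divide $Y$ by their bisecting hyperplane, with $V_i$ on the side of $p_i$. Each $V_i$ misses the copy of $V$ contracted by the factor $1/3$ towards the other end. So $|V_i|\le(1-3^{-d})|V|$.

Contract $V_i$ by the factor $1-\tau$ towards $p_i$. The two images lie in $V$. They also lie in two translates of a cylinder over the projection of $V$ along the diameter, at Euclidean distance $\tau\Delta/2$. That projection has $(d-1)$-volume at most $d|V|/\Delta$, by Steiner symmetrization. So each cylinder has volume at most $d|V|\le(\tau\Delta/(2\sqrt d))^d$, and the images are separated. Thus $\mu(V_1)+\mu(V_2)\le(1-\tau)^{-D}\mu(V)$, and (6) follows.

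*Case $|V|>\zeta\Delta^d$.* Use the division given by the hypothesis, so that $V_1\subset E^{+(r+1)}$ and $V_2\subset E'^{+(r+1)}$. By (5), $\zeta\Delta\le wl+2\sqrt d(r+1)$. For large $\Delta$ the distance between $V_1$ and $V_2$ therefore exceeds $\zeta'\Delta$, where $\zeta'=\zeta/(2w)$. Contracting $V$ by the factor $\zeta'$ towards a point of the other body shows that $|V_i|\le(1-\zeta'^d)|V|$.

Suppose $V_1$ contains a Euclidean ball of radius $\sqrt\Delta$. Contract it towards the centre of the ball by the factor $1-(r+1)\sqrt{d/\Delta}$. The image $V_1'$ satisfies $V_1'^{+(r+1)}\subset V_1\subset E^{+(r+1)}$, so $V_1'\subset E$ by comparing support functions. If $V_1$ contains no such ball, then $|V_1|\le2d\Delta^{d-1/2}$, so $\Psi(V_1)=o(\Psi(V))$ as $\Delta\to\infty$. The same applies to $V_2$. Hence the left side of (6) is at most $\{(1-\zeta'^d)^{\epsilon/d}+o(1)\}\Psi(V)$. □

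### 5.2 The upper bound

Put $Z_0=Z-\beta$ and $A_n=|K_n|^{-1/2}\int_{K_n}Z_0(s)\,ds$.

**Lemma 3:** *Under (2) and (3), $\mathrm{Var}\,T_n\to\int R+R(0)/\lambda$, and*
$$|K_n|^{1/2}(\bar Z_n-\beta)=A_n+G_n+o_P(1),$$
*where the law of $G_n$ given $Z$ converges in probability to $\mathcal N(0,R(0)/\lambda)$. Moreover $E(T_n\mid Z)=P(N(K_n)>0)A_n$.*

**Proof:** Given $N(K_n)=k\ge1$, the locations are independent and uniform. So $\bar Z_n$ has conditional mean $\beta$ and conditional variance $k^{-1}R(0)+(1-k^{-1})|K_n|^{-1}EA_n^2$. Since $EA_n^2\to\int R$, the first claim follows. The same conditioning gives the last claim.

The expansion holds with $G_n=\lambda^{-1}|K_n|^{-1/2}\int_{K_n}Z_0\,(dN-\lambda\,ds)$. By the Poisson exponential formula and dominated convergence,
$$E(e^{iuG_n}\mid Z)=\exp\Big\{-\frac{u^2}{2\lambda|K_n|}\int_{K_n}Z_0^2+o_P(1)\Big\}.$$
Finally $|K_n|^{-1}\int_{K_n}Z_0^2\to R(0)$ in $L_1$, by truncation and (2) applied to single points. □

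A *separated noise* is a centred, stationary, linear family $\{W(f):f\in L_2(\mathbf R^d)\}$ with $\|W(f)\|_2\le\|f\|_2$, whose restrictions to $E$ and $E'$ are independent for every separating pair. The restriction to $A$ consists of the $W(f)$ with $f=0$ off $A$. We write $W(A)=W(1_A)$.

**Lemma 4:** *Let $W$ be a separated noise and $X_t=t^{-d/2}W(tK)$. Suppose $\sup_{0<t\le t^*}\|X_t\|_4<\infty$, and let $\max(d-1,d/2)<\nu<D$. Then*
$$\|X_{t^*}\|_p\le Cp^{d/(2\nu)}\quad(p\ge2),$$
*where $C$ depends only on $\nu,d,\kappa$ and $K$.*

**Proof:** By scaling take $t^*=1$. Any bound we derive for $X_1$ in terms of suprema over $t\le1$ also holds for $X_u$, $u\le1$, by rescaling the noise.

*Independent sums.* For i.i.d. centred $\xi_i$ and real weights $a=(a_i)$, the sum $S=\sum a_i\xi_i$ satisfies
$$\|S\|_4\le C|a|_2\|\xi\|_4,\tag{7}$$
$$\|S\|_p\le C_p(|a|_2\|\xi\|_2+|a|_\infty\|\xi\|_\infty),\tag{8}$$
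$$\|S\|_p\le CB(\sqrt p\,|a|_2+p|a|_\infty).\tag{9}$$
In (9), $p$ is even and $\|\xi\|_k\le Bk$ for all even $k\le p$. Here (7) follows by expansion and (8) from Bernstein's inequality. For (9), symmetrize, compare even moments with those of $eB$ times Laplace variables, and apply Bernstein's inequality to the latter.

*Averaging over Cantor families.* Let $X_{t,y}=t^{-d/2}W(tK+y)$. For Lipschitz $g$ and bounded $f$ supported in $[0,3]^d$, put $\xi_y=g(X_{t,y})-Eg(X_t)$ and
$$I_t(f,g)=|K|^{-1}t^{-d/2}\int f(y)\xi_y\,dy.$$
For $t\le1$ there is a Cantor family of $b\ge ct^{-\nu}$ cubes $y_i+[0,t]^d$ in $[0,1]^d$. We have
$$\int f(y)\xi_y\,dy=\frac1b\int_{[-1,3]^d}\sum_{i=1}^bf(u+y_i)\xi_{u+y_i}\,du,$$
and for each $u$ the $\xi_{u+y_i}$ are i.i.d. By the Minkowski and Cauchy–Schwarz inequalities, (7)–(9) therefore hold for $I_t(f,g)$ after the substitutions
$$|a|_2\mapsto Ct^{(\nu-d)/2}\|f\|_2,\qquad|a|_\infty\mapsto Ct^{\nu-d/2}\|f\|_\infty.$$

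*Decomposing the window.* Fix $\rho>0$ with $2\rho^{(\nu-d+1)/2}<1$ and $2\rho^{\nu-d/2}<1$; then $\rho<1/4$. Put $t_j=t\rho^j$, $\phi_t=1_{tK}/|tK|$, $f_0=1_K$ and $f_{j+1}=f_j-f_j*\phi_{t_j}$. The $f_j$ are supported in $[0,3]^d$, and $\|f_j\|_\infty\le2^j$. Since convolutions commute and $K$ is convex,
$$\|f_j\|_2\le2^{j-1}\|1_K-1_K*\phi_{t_{j-1}}\|_2\le C2^jt_j^{1/2}\quad(j\ge1).$$
Consequently $f_j\to0$ in $L_2$, and
$$\sum_{j\ge1}t_j^{(\nu-d)/2}\|f_j\|_2\le Ct^{(\nu-d+1)/2},\qquad\sum_{j\ge0}t_j^{\nu-d/2}\|f_j\|_\infty\le Ct^{\nu-d/2}.\tag{10}$$
Let $I(g)=\sum_{j\ge0}I_{t_j}(f_j,g)$. Since $I_t(f,\mathrm{id})=W(f*\phi_t)$, we have $X_1=I(\mathrm{id})$.

*Step 1: every moment has a universal bound.* For $h\ge1$ let $g(x)=\max(-h,\min(x,h))$, $\bar g(x)=x-g(x)$, and
$$e(h)=\sup_{u\le1}\|\bar g(X_u)\|_4<\infty.$$
As $\|X_u\|_2\le1$, the Cauchy–Schwarz and Chebyshev inequalities give $\|\bar g(X_u)\|_2\le h^{-1/2}e(h)$.

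Take $t=1/\lceil h^{1/(4d)}\rceil$. Divide $[0,1]^d$ into cubes of side $t$, and let $U_i$ be the average of $|\bar g(X_{t,y})|$ over $y$ in the $i$th cube. Each $U_i$ is determined by $W$ on a cube of side $2t$. So it is independent of $U_k$ for all but at most $7^d$ indices $k$. Comparing each term with the largest gives
$$\sum_iU_i\le7^d\max_iU_i+{\sum}'\sqrt{U_iU_k},$$
where $\sum'$ runs over the independent pairs. Here $\|\max U_i\|_4\le t^{-d/4}e(h)$. Both $\|\sqrt{U_iU_k}\|_4$ and $EU_i$ are at most $h^{-1/2}e(h)$. This bounds the term $j=0$ of $I(\bar g)$. Using (7) and (10) for the other terms,
$$\|I(\bar g)\|_4\le C\big(t^{d/4}+t^{-3d/2}h^{-1/2}+t^{(\nu-d+1)/2}\big)e(h)\le e(h)/2$$
for $h\ge h_0$, where $h_0$ does not depend on $W$.

By (8) and (10), $\|I(g)\|_p\le C_p(t^{(\nu-d)/2}+t^{\nu-d/2}h)\le C_ph^{1-c}$, with $c$ independent of $p$. Also
$$|\bar g(X_1)|\le(|I(g)|-h)_++|I(\bar g)|,$$
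and $E(|I(g)|-h)_+^4\le h^{4-p}E|I(g)|^p$ for $p\ge4$. Hence $e(h)\le C_ph^{1-cp/4}+e(h)/2$. So $e(h)$ decays faster than every power of $h$, and $M_p:=\sup_{u\le1}\|X_u\|_p\le C_p$ for all $p$, with constants independent of $W$.

*Step 2: the growth of the moments.* For even $p$ let $B_p=\max\{M_k/k:2\le k\le p,\ k\text{ even}\}$. Apply (9) and (10) with $t=p^{-1/\nu}$ to obtain $M_p\le Cp^{d/(2\nu)}B_p$. Since $d<2\nu$, there is an even $p_0$ such that $M_p/p\le B_p/2$ for even $p>p_0$. This forces $B_p=B_{p-2}$. Thus $B_p\le B_{p_0}\le C$ by Step 1. □

**Proof of Theorem 1:**

Since $\hat\theta\to\theta\ge R(0)/\lambda$, Lemma 3 gives
$$\pi_Z(z)\le\limsup_nP(|A_n|\ge z\sqrt\theta/3)+2e^{-z^2/18}.$$
Pass to a subsequence attaining this upper limit. Put $W_n(f)=\theta^{-1/2}n^{-d/2}\int f(s/n)Z_0(s)\,ds$. By (3), $EW_n(f)^2\le\theta^{-1}\|R\|_1\|f\|_2^2$, and
$$EW_n(f)^2\to\theta^{-1}\|f\|_2^2\int R\le\|f\|_2^2.$$
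Along a further subsequence, the finite-dimensional laws converge to those of a centred, stationary, linear family $W$ with $\|W(f)\|_2\le\|f\|_2$.

If $(E,E')$ is a separating pair with gap $l$, the mixing coefficient between the restrictions of $W_n$ to $E$ and $E'$ is at most $\alpha_Z(nl;\kappa(nl)^d)\to0$. So $W$ is a separated noise.

By (4) and Lemma 3, $\sup_n\|A_n\|_4<\infty$. Approximating $tK$ by $n^{-1}K_{\lfloor tn\rfloor}$ and using Fatou's lemma gives $\sup_t\|X_t\|_4<\infty$. Finally, $A_n$ converges in law to $(\theta/|K|)^{1/2}X_1$. Lemma 4 and Markov's inequality, with $p$ a small multiple of $z^{2\nu/d}$, give $\pi_Z(z)\le C\exp(-cz^{2\nu/d})$. Take $\nu$ close to $D$. □

### 5.3 The example

A *site set* is a set $X\subset\mathbf R^d$ whose points are at distance at least 1 from one another. The next lemma tosses coins at the sites. Separated groups of coins are exactly independent, yet a whole cube shows heads with nearly the largest probability that this allows.

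**Lemma 5:** *There are numbers $p_m\ge\exp(-m^{D+o(1)})$ and, for each integer $m\ge2$, a rule selecting a random subset $\eta$ of any site set $X$. The rule is a translation-equivariant function, of finite range, of $X$ and i.i.d. uniform marks on $X$. For every $X$ and every separating pair $(E,E')$ with gap $l$:*

*(i) If $l\le20$, the indicators $1\{x\in\eta\}$, $x\in X\cap(E\cup E')^{+2}$, are independent fair coins.*

*(ii) If $l>20$, then $\eta\cap E^{+2}$ and $\eta\cap E'^{+2}$ are independent. Their laws depend only on $X\cap E^{+l/3}$ and $X\cap E'^{+l/3}$ respectively.*

*(iii) $P(\eta\supset X\cap[0,m)^d)\ge p_m$.*

**Proof:** By a diagonal choice it suffices to obtain $p_m\ge\exp(-m^{D+\epsilon})$ for fixed $\epsilon>0$ and large $m$. Let $r=20w+6\sqrt d$. Choose an integer $q$ so large that the sets $Y$ of Lemma 2 have at most $\bar b:=q^{D+\epsilon/2}\ge2$ points. Put $J=\lceil\log_qm\rceil$.

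*Patterns.* For $0\le j\le J$, a *pattern of level $j$* is a nonempty collection $\mathcal F$ of nonempty sets, called *cells*, of the form
$$X\cap\big(u+q^j(v+[0,1)^d)\big),$$
with a common $u\in\mathbf R^d$ and distinct $v\in\{0,\dots,q-1\}^d$. Patterns of different levels are regarded as different.

A pattern *splits* if it can be divided into two subpatterns lying in $E^{+rq^j}$ and $E'^{+rq^j}$, for some separating pair. It is *rigid* if it has at least two cells and does not split. Large parallel flat discs in the two faces of a slab form a separating pair, since they have volume zero. Hence
$$\text{no rigid pattern of level }j\text{ lies in a slab of width }rq^j.\tag{11}$$

The *rank* of $\mathcal F$ is the largest size of a subpattern that contains no rigid pattern. Rank is monotone. If $\mathcal F$ splits into $\mathcal F_1,\mathcal F_2$, its rank is at least the sum of their ranks. Choosing one point per cell and rescaling shows that every rank is at most $\bar b$.

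A cell is the intersection of $X$ with its bounding box, so it is determined by $2d$ sites. Hence there is an integer $M\ge2$, independent of $X$ and with $\log M=O(\log m)$, such that each site belongs to fewer than $M$ patterns.

Put $k_0=0$ and $k_j=\bar bk_{j-1}+2q^{2d}$. Give a pattern of level $j$ the weight
$$\omega(\mathcal F)=M^{-k_j\,\mathrm{rank}(\mathcal F)-2(\#\mathcal F)^2}.$$

*The law of $\eta$.* For finite $S\subset X$ let $h_G(S)=1\{G\cap S\ne\emptyset\}$. Write $h_{\mathcal F}$ when $G$ is the union of the cells of $\mathcal F$. We construct $\eta$ with $P(\eta\cap S=\emptyset)=e^{-\Lambda(S)}$, where
$$\Lambda(S)=\#S\,\log2+\sum_{\mathcal F\text{ rigid}}(-1)^{\#\mathcal F+1}\omega(\mathcal F)\prod_{Q\in\mathcal F}h_Q(S).\tag{12}$$
Exponents add when independent random sets are united, so it suffices to write $\Lambda$ as a sum of exponents of random sets. We use two kinds.

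The first kind is $ah_G$ with $a\ge0$. It belongs to the set that equals $G$ with probability $1-e^{-a}$ and is otherwise empty. The second kind is
$$ah_G+a'h_{G'}-a''h_{G\cup G'},\qquad 0\le a,a'\le1,\quad0\le a''\le aa'/4,\tag{13}$$
with $G,G'$ disjoint. For this, include each of $G,G'$ wholly or not at all. Omit $G$ with probability $e^{a''-a}$, omit $G'$ with probability $e^{a''-a'}$, and omit both with probability $e^{a''-a-a'}$. This defines a distribution, because the probability of including both is
$$1-e^{a''}\{1-(1-e^{-a})(1-e^{-a'})\}\ge1-e^{a''}(1-a'')\ge0.$$

By inclusion–exclusion, the term of a rigid $\mathcal F$ in (12) is $\omega(\mathcal F)h_{\mathcal F}$ plus one term $\pm\omega(\mathcal F)h_{\mathcal F'}$ for each proper subpattern $\mathcal F'$. For every non-rigid $\mathcal F$, add and subtract $\omega(\mathcal F)h_{\mathcal F}$. Every pattern now has a positive term $\omega(\mathcal F)h_{\mathcal F}$, which we divide into $M$ equal *shares*. The negative terms are absorbed as follows.

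1. If $\mathcal F$ is rigid and $\mathcal F'$ is a proper subpattern, then $\omega(\mathcal F)\le\omega(\mathcal F')/M$. So one share of $\mathcal F'$ covers $-\omega(\mathcal F)h_{\mathcal F'}$.
2. If $\mathcal F$ splits into $\mathcal F_1,\mathcal F_2$, then $\omega(\mathcal F)\le M^{-4}\omega(\mathcal F_1)\omega(\mathcal F_2)$. So $-\omega(\mathcal F)h_{\mathcal F}$ and one share of each part form an exponent of type (13).
3. If $\mathcal F$ is a single cell of level $j\ge1$, subdividing its cube gives a pattern $\mathcal F'$ of level $j-1$ with the same union. Here $\omega(\mathcal F)=M^{-k_j-2}$ and $\omega(\mathcal F')\ge M^{-k_j}$, so one share of $\mathcal F'$ suffices.
4. A single cell of level 0 is one site $x$. Its weight is $M^{-2}<\log2$, so it is covered by the term $h_{\{x\}}\log2$ in (12).

A share of $\mathcal F'$ is taken only by patterns whose union contains that of $\mathcal F'$, and each takes at most one. So at least one share of every pattern is left over.

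This gives the required decomposition, and each site occurs in only finitely many summands. Make all choices lexicographically, and simulate each summand from a separate part of the mark of its first site. The resulting rule is equivariant and has finite range.

*Verification.* If $X\cap[0,q^J)^d$ is nonempty, it is a single cell of level $J$. Its leftover share puts it inside $\eta$ with probability at least $M^{-k_J-4}$. Since $k_J=O(\bar b^J)=O(m^{D+\epsilon/2})$, (iii) follows.

Now let $S\subset X\cap E^{+2}$ and $S'\subset X\cap E'^{+2}$. Suppose every cell of a rigid pattern of level $j$ meets $S\cup S'$. By (5) the pattern lies in a slab of width $wl+6\sqrt d\,q^j$. So (11) gives $q^j<l/20$.

If $l\le20$ there is no such pattern, and (12) gives (i). If $l>20$, no cell of such a pattern meets both $S$ and $S'$, since $q^j<l-4$. Nor can some cells meet $S$ and others $S'$, since the pattern would split. Thus $\Lambda(S\cup S')=\Lambda(S)+\Lambda(S')$, which is the independence in (ii).

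Finally, the patterns contributing to $\Lambda(S)$ are cut out by cubes inside $E^{+(2+l/20)}\subset E^{+l/3}$. Their rigidity and weights depend only on their cells and level. The same holds for $S'$, and (ii) follows. □

**Proof of Theorem 2:**

We construct stationary noises with two properties.

(P1) The restriction to any cube of side 2 is Gaussian white noise.

(P2) For each separating pair with gap $l$, the restrictions to $E^{+u}$ and $E'^{+u}$ are independent, where $u=\min(1,l/3)$.

Two cubes of the unit grid either lie in a cube of side 2 or form a separating pair. So such a noise satisfies $\|W(f)\|_2=\|f\|_2$ and is a separated noise. For bounded $t$, $W(tK)$ is a sum of boundedly many centred Gaussian variables of variance at most $t^d$. Hence Lemma 4 applies, and
$$\sup_{t>0}\|t^{-d/2}W(tK)\|_p\le C(p,d,\kappa,K).\tag{14}$$

A *source* consists of a Gaussian white noise and finitely many homogeneous Poisson processes with uniform marks, all independent. Its restrictions to disjoint sets are independent. Each noise in our induction is an equivariant function of a source with finite range $\varrho$, meaning that its restriction to $A$ is determined by the source on $A^{+\varrho}$. We start with Gaussian white noise $W_0$.

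*One step.* Let $W'$ be such a noise satisfying (P1) and (P2), with source $\Xi$ and range $\varrho$. Fix $m\ge2$ and a large integer $L\ge4\varrho+2$.

Take a new marked Poisson process of unit intensity. Let $X$ consist of its points that have no other point within distance 1, and let $\eta\subset X$ be given by Lemma 5.

The *windows* $V_x=L(x+[-\frac12,\frac12)^d)$, $x\in X$, are disjoint. The *core* of a window is the concentric open cube of side $L-2\varrho$. Let $\Gamma$ be the set of points within distance $\varrho$ of a window boundary. We take $L$ so large that, for every $X$,
$$2^{(m+3)^d}\,|\Gamma\cap[0,mL]^d|\le L^d.\tag{15}$$

Let $Y_x$ be the value of $W'$ on the core of $V_x$. It is determined by $\Xi$ on $V_x$. Choose equivariantly an event $H_x$ of probability $1/2$, determined by $\Xi$ on $V_x$, such that $Y_x$ is at least its median on $H_x$ and at most its median off $H_x$. Since $EY_x=0$, Hölder's inequality and (14) for cubes give
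$$E(Y_x\mid H_x)=E|Y_x-\mathrm{med}\,Y_x|\ge\tfrac12E|Y_x|\ge\frac{\|Y_x\|_2^3}{2\|Y_x\|_4^2}\ge c_0L^{d/2},\tag{16}$$
where $c_0$ depends only on $d$ and $\kappa$.

In each window, replace $\Xi$ by a fresh sample from its conditional law given $H_x$ if $x\in\eta$, and given the complement of $H_x$ otherwise. An unused part of the mark of $x$ supplies the randomness. Call the result $\tilde\Xi$. Given $(X,\eta)$, its law on a set meeting $k$ windows has density at most $2^k$ with respect to the law of $\Xi$.

Let $W$ be the same function of $\tilde\Xi$ as $W'$ is of $\Xi$. It is an equivariant function, of finite range, of the source obtained by adjoining to $\Xi$ the new Poisson process dilated by $L$.

*The step preserves (P1) and (P2).* Write an arbitrary separating pair as $(LE,LE')$, where $(E,E')$ has gap $l$. The restriction of $W$ to $(LE)^{+1}$ is determined by $\tilde\Xi$ on $L(E^{+1})$. That set meets only windows with $x\in E^{+2}$. The same holds for $E'$.

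If $l\le20$, the coins involved are independent and fair given $X$. An equal mixture of the two conditional laws is the original law. So $\tilde\Xi$ and $\Xi$ have the same law on $L((E\cup E')^{+1})$, and (P2) is inherited from $W'$. Taking $E$ to be a unit cube and $l=1$ also shows that
$$W\text{ and }W'\text{ have the same law on every cube of side }L.\tag{17}$$
In particular (P1) holds.

If $l>20$, then given $X$ the restrictions of $\tilde\Xi$ to $L(E^{+1})$ and $L(E'^{+1})$ are independent. Their conditional laws depend only on $X\cap E^{+l/3}$ and $X\cap E'^{+l/3}$ respectively. These two configurations are independent, because the two regions are more than 2 apart. So (P2) holds again.

*The step creates a large deviation.* Put $n=mL$. Condition on $(X,\eta)$, and suppose that $\eta\supset X\cap[0,m)^d$. Divide $W(K_n)$ into four parts.

1. The cores of windows contained in $K_n$ give at most $m^d$ independent terms. Each has mean at least $c_0L^{d/2}$, by (16), and second moment at most $2L^d$.
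2. The other cores meeting $K_n$ give $O(m^{d-1})$ terms, each with second moment at most $2L^d$.
3. The set $\Gamma\cap K_n$ gives a term with second moment at most $L^d$, by (15).
4. On the rest of $K_n$ we have $W=W'$, and the second moment is at most $n^d$.

The process $X$ is stationary and finitely dependent, with positive intensity. So the first part has at least $cm^d$ terms with probability tending to 1 as $m\to\infty$. In that case $W(K_n)$ is a number not less than $cc_0m^dL^{d/2}$ plus an error of conditional $L_2$ norm $O((m^{d/2}+m^{d-1})L^{d/2})$. Lemma 5(iii) holds for every $X$, so Chebyshev's inequality yields
$$P\big(|K_n|^{-1/2}W(K_n)\ge c_1m^{d/2}\big)\ge p_m/2\qquad(m\ge m_0).\tag{18}$$
The constants $c_1$ and $m_0$ depend only on $d,\kappa$ and $K$.

*The limit.* Let $(m_k)$ take every integer value $m\ge2$ infinitely often. Obtain $W_k$ from $W_{k-1}$ by the step above, with parameters $m_k$ and $L_k$, choosing $L_{k+1}\ge m_kL_k$. By (17) the laws stabilize on bounded sets. They define a stationary noise $W$ which satisfies (P1) and (P2), and which satisfies (18) for $m=m_k$ and $n=m_kL_k$.

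Let $Z(s)=W(s+[-\frac12,\frac12]^d)$, taking a continuous version, which exists by (P1). Part (a) follows from (P1) and the isometry, and part (b) from (P2).

Next,
$$A_n=|K_n|^{-1/2}\int_{[-1/2,1/2]^d}W(K_n+y)\,dy.$$
So $\sup_n\|A_n\|_p<\infty$ by (14), and $A_n-|K_n|^{-1/2}W(K_n)\to0$ in $L_2$. Given $Z$ and $N(K_n)=k\ge1$, the difference $\bar Z_n-|K_n|^{-1/2}A_n$ is an average of $k$ i.i.d. centred variables. For $p\ge2$, the Marcinkiewicz–Zygmund inequality bounds its $p$th absolute moment given $N(K_n)=k$ by $C_pk^{-p/2}E|Z(0)|^p$. Averaging over the Poisson variable $N(K_n)$ gives (c).

Finally, fix $m\ge m_0$ and let $n=m_kL_k\to\infty$ with $m_k=m$. By Lemma 3, $P(G_n\ge0\mid Z)\to1/2$ in probability. Together with (18) and $\hat\theta\to\theta$, this gives
$$\pi_Z(z)\ge p_m/4\quad\text{whenever }z\sqrt\theta<c_1m^{d/2}.$$
Take $m=\lceil Cz^{2/d}\rceil$ with $C$ large. Then $p_m\ge\exp(-z^{2D/d+o(1)})$, which is (d). □
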